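# ASYMPTOTIC SUPREMA OVER SETS CHOSEN AFTER THE SAMPLE

Claude

*Autonomous unpublished manuscript*

Let $X_i$ be i.i.d. with a discrete law having infinitely many atoms, and let $y(x,\theta)$ be globally dominated. For a fixed parameter set $G$, Zaman (1991) expressed the almost sure limit of $\sup_{\theta\in G}n^{-1}\sum_{i\le n}y(X_i,\theta)$ through truncated expectations. We ask what remains when $G$, or $y$ itself, is chosen with knowledge of the entire sample. Convergence can then fail for every such law. Whether Zaman's value survives as a limit point is decided by an explicit series in the probabilities of the atoms. If the series diverges, it survives for all $y$ and $G$ outside one null set. In particular, almost every sample has the mean of *every* integrable function as a limit point of its averages. If the series converges, almost every sample admits an integrable function whose averages tend to infinity. A second necessary and sufficient condition decides whether convergence holds in logarithmic density. For probabilities proportional to $\exp(-j^a)$, both conditions reduce to $a\ge 1/2$. We apply the results to M-estimators and, under finite entropy, to posterior distributions.

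*AMS subject classifications.* Primary 60F15; secondary 62F12.

*Key words and phrases.* Strong law, null sets, weak cluster points, logarithmic density, hazard rates, M-estimators.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. on $\mathscr X=\{1,2,\dots\}$ with $\mathbf P(X_1=j)=p_j$, where $p_1\ge p_2\ge\cdots>0$. Every discrete law with infinitely many atoms can be written in this way. We take $\Omega$ to be the space of sample sequences. For a function $h$ on $\mathscr X$, write $S_nh=n^{-1}\sum_{i\le n}h(X_i)$ and $\mathbf Eh=\sum_jp_jh(j)$.

A *family* is a map $y:\mathscr X\times\Theta\to[-\infty,\infty)$, where $\Theta$ is any set. It is *globally dominated* if $\mathbf E\sup_\theta y^+(\cdot,\theta)<\infty$. Let $S_n(y,\theta)=S_ny(\cdot,\theta)$ and $T_m(y,\theta)=\mathbf E\max(y(\cdot,\theta),-m)$. For nonempty $G\subset\Theta$, put
$$M_n(y,G)=\sup_{\theta\in G}S_n(y,\theta),\qquad T(y,G)=\lim_{m\to\infty}\sup_{\theta\in G}T_m(y,\theta).$$
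Building on Perlman (1972), Zaman (1991) showed that under global dominance
$$\lim_{n\to\infty}M_n(y,G)=T(y,G)\quad\text{almost surely.}\tag{1}$$

Zaman's Theorem 1 asserts more, namely that one null set serves all subsets $G$. This would allow $G$ to be selected after the sample has been seen. His upper bound is proved in that form. The null set in his lower bound depends on $G$, however, and we will see that this dependence cannot be removed, even for countable $\Theta$.

Our purpose is to find out how much of (1) does hold for all $G$ at once. The answer depends on the law. We define explicit numbers $t_k\in(0,1]$ from the $p_j$ and prove the following alternative.

- If $\sum t_k=\infty$, then for each globally dominated $y$, almost surely, $\limsup_nM_n(y,G)=T(y,G)$ for all $G$.
- If $\sum t_k<\infty$, there is a globally dominated $y$ such that, almost surely, some $G$ has $T(y,G)$ finite and $M_n(y,G)\to-\infty$.

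We also characterize the laws for which (1) holds simultaneously in logarithmic density. They include the Poisson and negative binomial laws. Power laws fall under the second case above.

The underlying question concerns single functions. Can someone who knows the whole sample find an integrable $h$ with $S_nh\to\infty$? We have not found this question in the literature. The closest work we know is that of Kadets (2004), who used plank theorems such as Ball's (1991) to determine how fast the norms of a sequence with a weak cluster point can grow. Connor, Ganichev and Kadets (2000) study weak convergence in density. Growth conditions on norms can rule out a cluster point, but they cannot supply one for a prescribed sequence, such as the sequence of empirical measures. We borrow from Kadets the device of detecting a cluster point by weighted averages. The main work is to construct weights that suit every integrable function at once.

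## 2. Asymptotic suprema with one null set

Define the tails, the hazard rates and the mass of the small atoms by
$$q_j=\sum_{l\ge j}p_l,\qquad r_j=\frac{p_j}{q_j},\qquad Q(s)=\sum_{j:\,p_j<s}p_j.$$
For $k\ge1$, let
$$t_k=\min\Big\{1,\ \frac{2^{-k}}{Q(2^{-k})},\ \min_{j:\,p_j\ge2^{-k}}r_j^{\,1/(2^kp_j)}\Big\},\tag{2}$$
where an empty minimum is ignored. Roughly, $2^kt_k$ is the sample size at which some atom $j$ has first occurred more than $2^kp_j$ times. Section 7 shows that for regular laws the series $\sum t_k$ can be replaced by $\sum r_j^2$.

**THEOREM 1.**

(a) *Suppose $\sum t_k=\infty$. Outside one null set, $T(y,G)$ is a limit point of $M_n(y,G)$ for every globally dominated $y$ and every $G$. For each fixed globally dominated $y$, almost surely,*
$$\limsup_{n\to\infty}M_n(y,G)=T(y,G)\quad\text{for all }G.$$

(b) *Suppose $\sum t_k<\infty$. There is a real valued family $y\le0$ with countable $\Theta$ such that, almost surely, some $G$ satisfies $T(y,G)>-\infty$ and $\lim_nM_n(y,G)=-\infty$.*

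(c) *Whatever the value of $\sum t_k$, the conclusion of* (b) *holds with $\liminf$ in place of $\lim$.*

We deduce this from a theorem on single functions. Let $N_j(n)=\#\{i\le n:X_i=j\}$ and $\hat p_{nj}=N_j(n)/n$. For integrable $g\ge0$, put
$$D_n(g)=\sum_jg(j)\,|\hat p_{nj}-p_j|.$$
For each fixed $g$, $D_n(g)\to0$ almost surely [Zaman (1991), Lemma 1]. The next result reverses the order of the quantifiers.

**THEOREM 2.**

(a) *If $\sum t_k=\infty$, then almost surely $\liminf_nD_n(g)=0$ for every integrable $g\ge0$.*

(b) *If $\sum t_k<\infty$, then almost surely there is an integrable $h\ge0$ with $S_nh\to\infty$.*

(c) *In either case, almost surely there is an integrable $h\ge0$ with $\limsup_nS_nh=\infty$.*

Parts (b) and (a) are proved in Sections 3 and 4. Part (c) is elementary. Since $\mathbf E(1/p_{X_1})=\infty$, the second Borel–Cantelli lemma gives $\liminf np_{X_n}=0$ almost surely. Choose $n_1<n_2<\cdots$ with $n_lp_{X_{n_l}}\le4^{-l}$, and let $h=\sum_l2^ln_l1_{\{X_{n_l}\}}$. Then $\mathbf Eh\le1$ and $S_{n_l}h\ge2^l$.

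**PROOF OF THEOREM 1.** We use two deterministic lemmas. The upper bound in the first is Zaman's.

**LEMMA 1.** *Let $y$ be globally dominated and let $g=1+\sup_\theta y^+(\cdot,\theta)$. For every nonempty $G$ there is an integrable $f$ such that, for all sample sequences and all $m,n\ge1$,*
$$T(y,G)-D_n(|f|)\le M_n(y,G)\le\sup_{\theta\in G}T_m(y,\theta)+mD_n(g).\tag{3}$$

**PROOF.** The upper bound holds because $y\le\max(y,-m)$ and $|\max(y,-m)|\le mg$.

For the lower bound we may assume $T(y,G)>-\infty$. Choose $\theta_m\in G$ with $T_m(y,\theta_m)\to T(y,G)$. Along a subsequence, $y(\cdot,\theta_m)$ converges pointwise to a function $f$ with $-\infty\le f\le g$. The truncations $\max(y(\cdot,\theta_m),-m)$ have the same limit, so Fatou's lemma gives $\mathbf Ef\ge T(y,G)$. Thus $f$ is integrable. Since $S_n$ involves only finitely many atoms, $M_n(y,G)\ge S_nf\ge\mathbf Ef-D_n(|f|)$. □

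**LEMMA 2.** *There is a real valued family $y\le0$ with countable $\Theta$ having the following property. For every integrable $h\ge0$, some $G$ satisfies $T(y,G)>-\infty$ and $M_n(y,G)\le-S_nh$ for all $n$.*

**PROOF.** Let $\Theta$ consist of the finite sequences $\theta=(\theta_1,\dots,\theta_k)$ of nonnegative integers. Put $y(j,\theta)=-\theta_j$ for $j\le k$ and $y(j,\theta)=-1/p_j$ for $j>k$.

After rounding up, we may assume that $h$ is integer valued. Choose $k_0$ so that $p_jh(j)\le1$ for $j>k_0$, and let $G=\{(h(1),\dots,h(k)):k\ge k_0\}$. Then $y(\cdot,\theta)\le-h$ on $G$. Letting $k\to\infty$ gives $\sup_GT_m\ge\mathbf E\max(-h,-m)\ge-\mathbf Eh$. □

By (3), $M_n(y,G)\to T(y,G)$ along any sequence on which $D_n(g+|f|)\to0$. Theorem 2(a) therefore gives the first assertion of (a). For a fixed $y$ we also have $D_n(g)\to0$ almost surely, so (3) gives $\limsup M_n(y,G)\le T(y,G)$ for all $G$. This proves the second assertion. Parts (b) and (c) follow from Lemma 2 and the corresponding parts of Theorem 2. □

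Lemma 1 also confirms (1) for each fixed $G$.

## 3. Averages when the series converges

Let
$$w_n=\min_{j:\,N_j(n)>0}\frac{p_j}{N_j(n)}\le\frac1n,$$
and let $j_n$ attain the minimum. The function $e_n=1_{\{j_n\}}/N_{j_n}(n)$ satisfies
$$\mathbf Ee_n=w_n,\qquad\sum_{i\le m}e_n(X_i)\ge1\quad\text{for all }m\ge n.\tag{4}$$
Here, as for any function built from the sample, $\mathbf Ee_n$ means $\sum_jp_je_n(j)$.

For $k\ge0$, let $\tau_k$ be the first $n$ at which $N_j(n)>2^kp_j$ for some $j$. Thus $w_n\ge2^{-k}$ if and only if $n<\tau_k$. The time $\tau_k$ is a generalized birthday time, and we estimate it by the usual Poisson method [see Holst (1986)].

**LEMMA 3.** $\mathbf E\tau_k\le44\cdot2^kt_{k+2}$.

**PROOF.** Put $s=2^{-k}$. We compare $\mathbf E\tau_k$ with each term in the minimum defining $t_{k+2}$.

Since $\sum_jN_j(n)=n$, we always have $\tau_k\le2^k+1\le2\cdot2^k$. Next, $\tau_k$ is at most the time of the first observation with $p_{X_i}<s$. Hence
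$$\mathbf E\tau_k\le\frac1{Q(s)}\le4\cdot2^k\,\frac{s/4}{Q(s/4)}.$$
If $s/4\le p_j<s$, then $Q(s)\ge q_j$, and so
$$\mathbf E\tau_k\le r_j/p_j\le4\cdot2^kr_j\le4\cdot2^kr_j^{\,s/(4p_j)}.$$

It remains to treat $p_j\ge s$. Put $x=2^kp_j\ge1$ and $\rho=r_j^{1/(4x)}$. We must show that $\mathbf E\tau_k\le44\cdot2^k\rho$. If $\rho>1/e$ this follows from the first bound, so suppose $\rho\le1/e$.

Run through the atoms $j,j+1,\dots$, closing a group as soon as its mass reaches $p_j$. This gives $L\ge1$ groups with masses in $[p_j,2p_j)$ and a remainder of mass at most $p_j$. Thus $q_j\le3Lp_j$, that is, $Lr_j\ge1/3$. Let $\nu=\lfloor2x\rfloor+1\le4x$. If a group receives at least $\nu$ observations, then one of its atoms $l$ has occurred more than $2^kp_l$ times.

Draw the observations in independent batches whose sizes are Poisson with mean $\lambda=e\nu\rho/p_j\le4e2^k\rho$. Within a batch, the group counts are independent Poisson variables with means at least $e\nu\rho$. Each is at least $\nu$ with probability at least
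$$e^{-e\nu\rho}\frac{(e\nu\rho)^\nu}{\nu!}\ge\rho^\nu\ge r_j,$$
where we used $e\rho\le1$ and $\nu!\le\nu^\nu$. So, with probability at least $1-e^{-Lr_j}>1/4$, a batch gives some group at least $\nu$ observations. By Wald's identity, $\mathbf E\tau_k\le4\lambda\le44\cdot2^k\rho$. □

**PROOF OF THEOREM 2(b).** We have $w_n\le\sum_{k\ge0}2^{1-k}1\{n<\tau_k\}$. By Lemma 3, the expectation of $\sum_nw_n$ is at most $88\sum_kt_k<\infty$.

Fix a sample with $\sum w_n<\infty$, and choose positive $c_n\uparrow\infty$ with $\sum c_nw_n<\infty$. By (4), the function $h=\sum c_ne_n$ is integrable and
$$S_mh\ge\frac1m\sum_{n\le m}c_n\to\infty.\qquad\square$$

## 4. Averages when the series diverges

The converse rests on an inequality that holds for all integrable functions simultaneously. At suitable sample sizes, we allow each atom to exceed a fixed multiple of its expected count. These excesses will be summable over the sample sizes, uniformly in the atom.

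**LEMMA 4.** *Let $\mathcal K$ be a set of positive integers, and let $0<u_k\le t_k$ for $k\in\mathcal K$. Assume that*
$$u_l\le2^{l-k}u_k\quad\text{whenever }k\le l\text{ and }k,l\in\mathcal K.\tag{5}$$
*Put $n_k=\lfloor2^ku_k/8\rfloor$, and let $R_k$ be the event that $p_{X_i}<2^{-k}$ for some $i\le n_k$. Then $\mathbf P(R_k)\le u_k/(8t_k)$, and there are events $O_k$ with $\mathbf P(O_k)\le u_k^2/4$ having the following property. If $\mathcal G$ is the set of $k\in\mathcal K$ for which neither $R_k$ nor $O_k$ occurs, then for every sample sequence and every integrable $h\ge0$,*
$$\sum_{k\in\mathcal G}\Big(2^{-k}\sum_{i\le n_k}h(X_i)-u_k\mathbf Eh\Big)^+\le41\,\mathbf Eh.\tag{6}$$

**PROOF.** By (2), $\mathbf P(R_k)\le n_kQ(2^{-k})\le u_k/(8t_k)$.

Let $k\in\mathcal K$ and $p_j\ge2^{-k}$. Let $k_0=k_0(j)$ be the smallest element of $\mathcal K$ with $p_j\ge2^{-k_0}$. Write
$$d=k-k_0,\qquad x_0=2^{k_0}p_j\ge1,\qquad x=2^kp_j=2^dx_0,$$
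and set
$$b=b_{jk}=x\,(u_k+12\cdot2^{-d/2}).$$
Define $O_k$ to be the event that $N_j(n_k)\ge b_{jk}$ for some such $j$.

We may assume $n_k\ge1$. The count $N_j(n_k)$ is binomial with mean $\mu\le xu_k/8$. Chernoff's bound gives $\mathbf P(N_j(n_k)\ge b)\le e^{-B}$, where $B=b\log(b/(e\mu))$. Since $8>e^2$,
$$\log\frac b{e\mu}\ge1+\Big(\log\frac1{u_k}-\frac d2\log2\Big)^+.$$
Let $v=\max\{\log(1/u_k),\log(1/u_{k_0})\}$ and $z=(d/2)\log2$. By (5), $\log(1/u_k)\ge v-2z$. Therefore
$$\log\frac b{e\mu}\ge1+(v-3z)^+\ge\frac{1+v}{1+3z}\ge\frac v{2\cdot2^{d/2}},$$
the last step because $1+3z\le2e^z$. Also $b\ge12x_02^{d/2}\ge12\sqrt x$. Hence $B\ge6x_0v$ and $B\ge12\sqrt x$.

Now $x_0v\ge\log(1/u_k)$. By (2) we have $u_{k_0}\le t_{k_0}\le r_j^{1/x_0}$, so also $x_0v\ge\log(1/r_j)$. Averaging the three resulting lower bounds for $B$ yields
$$\mathbf P(N_j(n_k)\ge b_{jk})\le u_k^2\,r_j^2\,e^{-4\sqrt x}.$$

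Among the atoms with $2^i\le2^kp_j<2^{i+1}$, the $m$th from the last has $q_j\ge mp_j/2$, and so $r_j\le2/m$. The sum of $r_j^2$ over these atoms is thus less than 7. It follows that
$$\mathbf P(O_k)\le7u_k^2\sum_{i\ge0}\exp(-4\cdot2^{i/2})\le u_k^2/4.$$

Finally, let $k\in\mathcal G$. No atom with $p_j<2^{-k}$ has occurred by time $n_k$, and the other atoms satisfy $N_j(n_k)<b_{jk}$. The $k$th term of (6) is therefore at most
$$12\sum_{j:\,p_j\ge2^{-k}}p_jh(j)\,2^{-(k-k_0(j))/2}.$$
Summing over $k$ for each $j$ proves (6), since $12/(1-2^{-1/2})<41$. □

**PROOF OF THEOREM 2(a).** Let $\mathcal K$ be the set of $k$ such that $t_l\le2^{l-k}t_k$ for all $l\ge k$. For any $k$, the sequence $2^{-l}t_l$, $l\ge k$, attains its maximum at some $l$. This $l$ belongs to $\mathcal K$, and $t_k\le2^{k-l}t_l$. Hence $\sum_kt_k\le2\sum_{l\in\mathcal K}t_l$, and the latter series diverges.

Apply Lemma 4 with $u_k=t_k$. Each $k\in\mathcal K$ lies outside $\mathcal G$ with probability at most $3/8$. By Markov's inequality, for every $K$,
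$$\mathbf P\Big(\sum_{k\in\mathcal G,\,k\le K}t_k\ge\frac14\sum_{k\in\mathcal K,\,k\le K}t_k\Big)\ge\frac12.$$
So the event $A=\{\sum_{k\in\mathcal G}t_k=\infty\}$ has probability at least $1/2$.

We claim that on $A$,
$$\liminf_{n\to\infty}S_nh\le8\,\mathbf Eh\quad\text{for every integrable }h\ge0.\tag{7}$$
If not, there are $h$, $\gamma>0$ and $N\ge1$ with $S_nh\ge8(\mathbf Eh+\gamma)$ for $n\ge N$. Since $2^{-k}n_k\ge t_k/8-2^{-k}$, each term of (6) with $n_k\ge N$ is at least
$$\gamma t_k-8\cdot2^{-k}(\mathbf Eh+\gamma).$$
The indices with $n_k<N$ satisfy $t_k\le8N2^{-k}$, so they contribute a finite amount to $\sum t_k$. The left side of (6) is then infinite, a contradiction.

Property (7) is unchanged by permuting finitely many observations. It therefore holds on the union of the images of $A$ under all such permutations. This union is a measurable symmetric event, and it has probability 1 by the Hewitt–Savage law.

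Fix a sample for which (7) holds and $\hat p_{nj}\to p_j$ for all $j$. Given an integrable $g\ge0$, put $g_J=g1_{\{j>J\}}$. Then
$$D_n(g)\le\sum_{j\le J}g(j)|\hat p_{nj}-p_j|+S_ng_J+\mathbf Eg_J.\tag{8}$$
Thus $\liminf D_n(g)\le9\mathbf Eg_J$, which tends to 0 as $J\to\infty$. □

**REMARK.** The two proofs show that the constant function 1 is almost surely a weak\* cluster point of the densities $\hat p_n/p$ in $L^\infty(p)$ if $\sum t_k=\infty$, and almost surely is not one otherwise. They also show that, almost surely, the first case occurs exactly when
$$\sum_n\frac1{n\,\|\hat p_n/p\|_\infty}=\infty.$$
The necessary condition in Kadets (2004) for weak cluster points of arbitrary sequences has no factor $1/n$.

## 5. Convergence in logarithmic density

The upper logarithmic density of a set $A$ of integers is
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in A,\,n\le N}\frac1n.$$
A sequence converges *in logarithmic density* to $a$ if, for every neighborhood of $a$, the indices at which it lies outside the neighborhood have upper logarithmic density 0. Define
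$$\eta(\varepsilon)=\limsup_{K\to\infty}\frac1K\#\{k\le K:kt_k<\varepsilon\},\qquad\eta_0=\lim_{\varepsilon\downarrow0}\eta(\varepsilon).$$

**THEOREM 3.**

(a) *Suppose $\eta_0=0$. Outside one null set, $D_n(g)\to0$ in logarithmic density for every integrable $g\ge0$. Outside the same set, $M_n(y,G)\to T(y,G)$ in logarithmic density for every globally dominated $y$ and every $G$.*

(b) *Suppose $0<\delta<\eta_0$. Almost surely there is an integrable $h\ge0$ such that, for every $c$, the set $\{n:S_nh>c\}$ has upper logarithmic density at least $\delta/4$. Hence both conclusions of* (a) *fail.*

**PROOF.** (a) Fix $\varepsilon\in(0,1)$. Apply Lemma 4 with $\mathcal K=\{k:kt_k\ge\varepsilon\}$ and $u_k=\varepsilon^2/k$. We use $n_k=\lfloor2^k\varepsilon^2/(8k)\rfloor$ for all $k$, whether or not $k\in\mathcal K$. Since $\sum u_k^2<\infty$, almost surely only finitely many $O_k$ occur.

For $k\in\mathcal K$ we have $\mathbf P(R_k)\le\varepsilon$. To control the frequency of these events, we use a covariance argument familiar from the almost sure central limit theorem [Lacey and Philipp (1990)]. Let $k<l$ belong to $\mathcal K$. Deleting the first $n_k$ observations from the definition of $R_l$ gives an event independent of $R_k$. It differs from $R_l$ with probability at most $n_kQ(2^{-l})$. Hence
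$$\operatorname{Cov}(1_{R_k},1_{R_l})\le n_kQ(2^{-l})\le2^{k-l}\frac{u_k}{u_l}\le(1+l-k)2^{k-l}.$$
The number of $k\le K$ in $\mathcal K$ for which $R_k$ occurs therefore has variance $O(K)$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along the squares. We find that, almost surely, the complement of $\mathcal G$ has upper density at most $\eta(\varepsilon)+\varepsilon$.

Fix such a sample, an integrable $h\ge0$ and $\gamma>0$. For large $k$ we have $2^{-k}n_k\ge u_k/9$. By (6), the reciprocals of those $k\in\mathcal G$ with $S_{n_k}h>9(\mathbf Eh+\gamma)$ have a finite sum. By Kronecker's lemma, these $k$ have density 0.

Since $n_k/n_{k-1}\to2$, for large $k$ we have $S_nh\le3S_{n_k}h$ whenever $n_{k-1}<n\le n_k$. The sum of $1/n$ over this range tends to $\log2$. Consequently the set
$$\{n:S_nh>27(\mathbf Eh+\gamma)\}$$
has upper logarithmic density at most $\eta(\varepsilon)+\varepsilon$.

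Let $\varepsilon\downarrow0$ along a sequence. Outside one null set, the displayed set has logarithmic density 0 for every $h$ and $\gamma$. Taking $h=g_J$ in (8) gives the assertion about $D_n(g)$. The assertion about $M_n$ then follows from (3).

(b) For each $l\ge1$ there are arbitrarily large $K_l$ such that
$$A_l=\{k:\ \delta K_l/2<k\le K_l,\ kt_k<16^{-l}\}$$
has at least $\delta K_l/2$ elements. Define the integer $d_l$ by $4^lK_l\le2^{d_l}<2\cdot4^lK_l$, and take $K_l$ so large that $d_l<\delta K_l/2$.

For $k\in A_l$, put $n(k,l)=2^{k-d_l}$, and call $k$ *successful* if $\tau_{k-2}\le n(k,l)$. By Lemma 3, the probability that $k$ is unsuccessful is at most
$$11\cdot2^{d_l}t_k\le44\cdot4^{-l}/\delta.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely at least half of $A_l$ is successful for all large $l$.

For successful $k$ and $n=n(k,l)$, we have $nw_n\le4\cdot2^{-d_l}\le4^{1-l}/K_l$. Put
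$$h=\sum_l\ \sum_{k\in A_l\text{ successful}}l\,n(k,l)\,e_{n(k,l)}.$$
By (4), $\mathbf Eh\le\sum_ll4^{1-l}<\infty$, and $S_mh\ge l/2$ on each of the corresponding intervals $n(k,l)\le m<2n(k,l)$. For large $l$ there are at least $\delta K_l/4$ such intervals. They are disjoint, they lie below $2^{K_l}$, and on each of them $\sum1/m\ge\log2$. This proves the density bound. Lemma 2 transfers the failure to suprema. □

## 6. Consistency of M-estimators and posterior distributions

Let $\Theta$ be a metric space, let $y$ be globally dominated, and let $\theta_0\in H\subset\Theta$. Call $(y,H,\theta_0)$ a *separated problem* if
$$T(y,H\setminus U)<T(y,H)$$
for every neighborhood $U$ of $\theta_0$, with $T(y,\varnothing)=-\infty$. This is the consistency condition of Zaman (1991), Section 5. *Approximate maxima* are points $\hat\theta_n\in H$ with $S_n(y,\hat\theta_n)\ge M_n(y,H)-\varepsilon_n$, where $\varepsilon_n\to0$.

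**THEOREM 4.** *If $\sum t_k=\infty$, then outside one null set, in every separated problem, every sequence of approximate maxima has $\theta_0$ as a limit point. If $\eta_0=0$, these sequences converge to $\theta_0$ in logarithmic density. If $\sum t_k<\infty$, then almost surely there is a separated problem with two parameter values in which the maxima converge to the wrong one.*

**PROOF.** Take $f$ and $g$ from Lemma 1 with $G=H$. Given $U$, choose $m$ and $\gamma>0$ so that
$$\sup_{H\setminus U}T_m+(m+2)\gamma<T(y,H).$$
If $D_n(g+|f|)<\gamma$ and $\varepsilon_n<\gamma$, then (3) gives $S_n(y,\hat\theta_n)>M_n(y,H\setminus U)$, so $\hat\theta_n\in U$. The first two assertions follow from Theorems 2(a) and 3(a).

For the last, take $h$ from Theorem 2(b). Put $H=\{0,1\}$, $\theta_0=0$, $y(\cdot,0)=-h$ and $y(\cdot,1)=-\mathbf Eh-1$. □

The same series governs Bayes procedures. Write $I(p,\pi)=\sum p_j\log(p_j/\pi_j)$ for the Kullback–Leibler divergence. Say that a prior $\Pi$ on the probability vectors *supports* $p$ if $\Pi\{\pi:I(p,\pi)<\varepsilon\}>0$ for every $\varepsilon>0$. For each fixed such prior, the posterior is almost surely consistent [Freedman (1963) under finite entropy; Schwartz (1965)]. We now allow the prior to depend on the sample.

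**THEOREM 5.** *Assume $\sum p_j\log(1/p_j)<\infty$.*

(a) *If $\sum t_k=\infty$, then outside one null set, for every prior supporting $p$, the posterior concentrates at $p$ in total variation along a subsequence.*

(b) *If $\sum t_k<\infty$, fix any $\pi^*\ne p$ with $\sup_jp_j/\pi_j^*<\infty$. Almost surely there is a prior supporting $p$ under which the posterior probability of $\pi^*$ tends to 1.*

**PROOF.** (a) Almost surely $\|\hat p_n-p\|_1\to0$. Also $I(\hat p_n,p)\to0$ almost surely, by the strong law for $\log(1/p_{X_i})$ and the lower semicontinuity of entropy. Fix a sample with these properties for which the conclusion of Theorem 2(a) holds, and let $\delta>0$.

By Pinsker's inequality, for all large $n$, uniformly over $\|\pi-p\|_1\ge\delta$,
$$S_n\log(\pi/p)=I(\hat p_n,p)-I(\hat p_n,\pi)\le-3\delta^2/8.$$
Let $V=\{\pi:I(p,\pi)<\delta^2/8\}$ and define
$$h(j)=\frac1{\Pi(V)}\int_V\log\frac{p_j}{\pi_j}\,\Pi(d\pi).$$
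Since $\log(p_j/\pi_j)\ge\log p_j$, Fubini's theorem shows that $h$ is integrable with $\mathbf Eh\le\delta^2/8$. Jensen's inequality gives the standard lower bound
$$\int\exp\{nS_n\log(\pi/p)\}\,\Pi(d\pi)\ge\Pi(V)e^{-nS_nh}.$$
For infinitely many $n$ we have $D_n(|h|)\le\delta^2/8$. For all large such $n$, the posterior probability of $\{\|\pi-p\|_1\ge\delta\}$ is at most $e^{-n\delta^2/8}/\Pi(V)$. A diagonal choice of $n$ as $\delta\downarrow0$ completes the proof.

(b) Take $h$ from Theorem 2(b), and put $\pi_j^{(l)}=p_je^{-h(j)/l}/Z_l$, where $Z_l$ is the normalizing constant. Since $e^{-\mathbf Eh/l}\le Z_l\le1$, we have $I(p,\pi^{(l)})\le\mathbf Eh/l$. The likelihood ratio $L_{ln}$ of $\pi^{(l)}$ to $\pi^*$ satisfies
$$\frac1n\log L_{ln}\le\log\sup_j\frac{p_j}{\pi_j^*}+\frac{\mathbf Eh-S_nh}l\longrightarrow-\infty\qquad(n\to\infty).$$
Give $\pi^*$ prior mass $1/2$. Divide the remainder among the $\pi^{(l)}$ in proportion to $2^{-l}/(1+\sup_nL_{ln})$. This prior supports $p$. By dominated convergence, the posterior odds against $\pi^*$ tend to 0. □

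## 7. Application to standard discrete laws

For most laws in use, the conditions can be read from the hazard rates.

**THEOREM 6.**

(i) *If $\sum r_j^2<\infty$, then $\sum t_k<\infty$.*

(ii) *Suppose there is $c\in(0,1]$ with $r_i\ge cr_j$ for all $i\le j$. If $\sum r_j^2=\infty$, then $\sum t_k=\infty$.*

(iii) *If $\inf_jr_j\log(e/p_j)>0$, then $\inf_kkt_k>0$, and hence $\eta_0=0$.*

**PROOF.** For $p_{j+1}<s\le p_j$ we have $Q(s)=q_{j+1}$.

(i) We have $t_k\le2^{-k}/Q(2^{-k})$, and $Q$ is monotone. It therefore suffices to note that
$$\int_0^{p_1}\frac{ds}{Q(s)}=\sum_j\frac{p_j-p_{j+1}}{q_{j+1}}=\sum_j\Big(\frac{r_j^2}{1-r_j}+r_j-r_{j+1}\Big)<\infty.$$

(ii) Put $\phi(s)=1/q_j$ for $p_{j+1}<s\le p_j$. This function is nonincreasing. If $s=2^{-k}$ lies in that interval and $i\le j$, then
$$r_i^{\,s/p_i}\ge r_i\ge cr_j\ge cs/q_j.$$
The other two terms in (2) are at least $s/q_j$. Thus $t_k\ge c2^{-k}\phi(2^{-k})$ for large $k$. The series diverges because $r_jr_{j+1}\ge cr_{j+1}^2$ and
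$$\int_0^{p_1}\phi(s)\,ds=\sum_j\big(r_jr_{j+1}+r_j-r_{j+1}\big)=\infty.$$

(iii) Suppose $r_j\log(e/p_j)\ge c$ for all $j$, where $0<c\le1$. If $p_j\ge2^{-k}$, then $r_j\ge c/(1+k)$. If $j$ is the first index with $p_j<2^{-k}$, then
$$Q(2^{-k})=q_j\le c^{-1}p_j\log(e/p_j)\le c^{-1}2^{-k}(1+k).$$
Hence $t_k\ge c/(1+k)$. □

For Poisson and negative binomial laws, $\inf r_j>0$. Almost every sample from such a law therefore satisfies the strong law in logarithmic density for all integrable functions at once. For $p_j\propto j^{-b}$ with $b>1$, we have $r_j\asymp1/j$, and almost every sample admits an integrable function with $S_nh\to\infty$.

The transition is visible in the laws $p_j\propto\exp(-j^a)$ with $a>0$, for which $r_j\asymp\min(1,j^{a-1})$. If $a\ge1/2$, (iii) applies, and (1) holds in logarithmic density for all globally dominated $y$ and all $G$ simultaneously. If $a<1/2$, (i) applies, and $T(y,G)$ need not even be a limit point.

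The conditions of Theorems 1 and 3 are distinct. Let $p_j\propto\exp\{-\sqrt{j/\log(j+2)}\}$. Then $r_j\asymp(j\log(j+2))^{-1/2}$, so $\sum t_k=\infty$ by (ii). The first $j$ with $p_j<2^{-k}$ satisfies $p_j\sim2^{-k}$ and $k\asymp\sqrt{j/\log j}$. Hence $kt_k=O(kr_j)\to0$, and $\eta_0=1$.

The series $\sum r_j^2$ is familiar from discrete records, where it decides whether the running maximum is tied infinitely often [see Vervaat (1973)]. It is not the general criterion here, as the following example shows.

Take blocks $l=1,2,\dots$, the $l$th consisting of $2^{l^2}$ atoms of mass $a_l$. Let $2^{(l+1)^2}a_{l+1}=a_l$, and choose $a_1$ to make the total mass 1. The blocks after the $l$th have total mass between $a_l$ and $2a_l$. The last atom of each block thus has hazard rate at least $1/3$, and $\sum r_j^2=\infty$.

The first atom of block $l$ has hazard rate at most $2^{-l^2}$. So if $a_{l+1}<2^{-k}\le a_l$ and $v=2^{-k}/a_l$, then
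$$t_k\le\min\{v,\ 2^{-l^2v}\}.$$
The terms with $v\le l^{-3/2}$ sum to at most $2l^{-3/2}$. There are at most $1+\frac32\log_2l$ other terms, each at most $2^{-\sqrt l}$. Therefore $\sum t_k<\infty$. It is the last term of (2) that detects this: among many equally likely atoms, one is always heavily overrepresented at the critical sample sizes.

## 8. Concluding remarks

For single functions, Theorem 2 covers the only laws for which the question is in doubt. If the support is finite, all averages converge outside one null set. If the law has a nonatomic part and points are measurable, a function supported on the nonatomic sample points can have mean 0 and averages tending to infinity.

The sets, functions and priors in our negative results depend on the entire infinite sample. They do not contradict consistency for a fixed problem. They show which null sets in the classical theorems can be chosen once and for all, and which cannot.

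Our proofs use the independence of the observations, and we have not treated dependent samples. Nor have we determined how the thresholds change when the function chosen after the sample must have a moment of order greater than one.
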